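\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\re{\mathbb R}
\def\e{\mathbf e}\def\f{\mathbf f}\def\h{\mathbf h}\def\p{\mathbf p}
\def\q{\mathbf q}\def\br{\mathbf r}\def\s{\mathbf s}\def\bu{\mathbf u}
\def\w{\mathbf w}\def\y{\mathbf y}\def\z{\mathbf z}
\def\G{\mathbf G}\def\bH{\mathbf H}\def\K{\mathbf K}\def\bL{\mathbf L}
\def\M{\mathbf M}\def\N{\mathbf N}\def\R{\mathbf R}\def\U{\mathbf U}\def\Y{\mathbf Y}
\def\bphi{\boldsymbol\phi}\def\bpsi{\boldsymbol\psi}\def\bet{\boldsymbol\eta}
\def\bnu{\boldsymbol\nu}\def\bsig{\boldsymbol\sigma}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}
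\def\cE{\mathcal E}\def\cG{\mathcal G}\def\cI{\mathcal I}\def\cJ{\mathcal J}
\def\cK{\mathcal K}\def\cS{\mathcal S}\def\cT{\mathcal T}
\def\tin{\mathrm{in}}\def\tout{\mathrm{out}}\def\ii{\mathrm i}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[A rank criterion for networks of strings, springs and masses]{Asymmetric exact controllability for tree-like networks of spatial elastic strings, springs and masses: a rank criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of nonlinear elastic strings in $\re^3$, with smooth potentials, whose junctions consist of point masses and linear springs. Each outer end is clamped or controlled. Leugering, Rodriguez and Wang obtained local exact controllability for a star of $n$ strings with $n-1$ controls, and asked how controllability depends on the Laplacian of the springs. We answer this for all trees and all choices of controlled ends, for controllability with a cost that is linear in the data. Near a stretched equilibrium, such controllability holds in some asymmetric product of $C^k$ spaces if and only if the strings can be oriented, from the controlled ends to the clamped ends, so that at each junction the outgoing--incoming block of the Laplacian has full row rank. For a star with suitable springs, $\lceil n/2\rceil$ controls are enough, and this number is minimal. Sufficiency extends to graded networks with cycles. For stars we also lower the control time. With one clamped end the new time is optimal for planar equilibria without gravity, if transverse waves are the slower ones. Finally, on trees with one clamped end and connected spring graphs, we prove global-local controllability between any two stretched equilibria.
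\end{abstract}

\maketitle

\section{Introduction}

We study networks of nonlinear elastic strings in $\re^3$ with elastic junctions. Every string that arrives at a junction ends in its own point mass, and these masses are tied together by springs. The outer ends are clamped or moved by Dirichlet controls. Our aim is to decide which ends must be controlled in order to steer the network near a stretched equilibrium.

For rigid junctions, with continuity and Kirchhoff conditions, the linear answer is classical. Exact controllability from Dirichlet ends holds precisely for trees with at most one uncontrolled end; see \cite{DZ,AZ,ADJL}. Cycles or further clamped ends call for interior controls \cite{AEL}. With controls at all ends but one, quasilinear networks were treated by Gu and Li \cite{GL} for scalar displacements, by Leugering and Schmidt \cite{LS} in $\re^3$, and by Li and Wang \cite{LW} with masses at the nodes. These works use the constructive method of Li and his collaborators \cite{Li}. Wang, Leugering and Li \cite{WLL17,WLL19} adapted it to dynamic boundary conditions and to strings coupled by springs.

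Hansen and Zuazua \cite{HZ} discovered that a point mass smooths the waves crossing it, so that the controllable space is asymmetric; see also \cite{AE}. For two linear strings joined by two masses and a spring, the gain is three derivatives \cite{LMRW}.

The closest work to ours is that of Leugering, Rodriguez and Wang \cite{LRW}, whose model we use. Their Theorem~2 concerns a star of $n$ strings with a connected graph of identical springs. The first string is clamped and the other $n-1$ are controlled. They obtain local exact controllability with states in $C^5\times C^4$ on the first string and in $C^2\times C^1$ on the others, for $T>2(T_1+\max_kT_k)$, where $T_k$ bounds the traveling time along string $k$. They observe that connectedness of the spring graph is not necessary, and leave open the relation between controllability and the Laplacian of that graph. Their global-local theorem assumes that the equilibria form a connected set.

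In this article we determine that relation on trees, for controllability at linear cost. It turns out that the rule ``all ends but one'' does not govern elastic junctions.

\subsection{Organization of this paper and main results}
Section~\ref{sec:model} presents the model and the rank condition \eqref{rank}. Section~\ref{sec:wp} proves well-posedness in asymmetric spaces (Theorem~\ref{thm:wp}). Section~\ref{sec:control} contains the main results.

Theorem~\ref{thm:local} gives local exact controllability between compatible states on every network with a graded orientation satisfying \eqref{rank}. Theorem~\ref{thm:nec} shows that on trees such an orientation is necessary for controllability at linear cost, whatever the lengths, masses, equilibrium, time and orders of differentiability. Theorem~\ref{thm:star} treats stars. In the setting of \cite{LRW} it needs no hypothesis on the spring graph, and it lowers the time to
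\[
2\max\Big\{\max_{k\ge2}T_k,\ T_1+\min_{k\sim1}T_k\Big\},
\]
where $k\sim 1$ means that a spring joins strings $k$ and $1$. This time is optimal under the assumptions stated there. Theorem~\ref{thm:global} is the global-local result. It includes the connectedness of the set of equilibria for trees with one clamped end and connected spring graphs. We close the section with the least number of controls on a tree and with two examples.

\subsection{Notation}
Vectors are printed in boldface, and $\|\cdot\|_k$ is the $C^k$ norm. We write $\|\cdot\|_{k,t}$ when time is restricted to $[0,t]$. The block of a matrix $\bL$ with rows in $\cA$ and columns in $\cB$ is $\bL_{\cA\cB}$. Real matrices act on families of vectors of $\re^3$ coordinate by coordinate. For $0<a<T/2$ we put
\[
J_a:=[0,a]\cup[T-a,T].
\]
Constants $C,c>0$ and smallness thresholds may depend on the network, the equilibrium, the orders of differentiability and the chosen times, but not on the data.

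\section{Modeling of the network and the rank condition}\label{sec:model}

The strings $i\in\cI=\{1,\dots,n\}$ are the edges of a finite connected graph $\cG$ without loops. Its nodes $j\in\cJ$ are \emph{simple} if they have degree one and \emph{multiple} otherwise. We assume that there is at least one multiple node.

String $i$ has natural length $L_i$, constant density $\rho_i>0$ and position $\R^i(x,t)\in\re^3$, $0\le x\le L_i$. Its potential $V_i$ is defined on an open subinterval of $(0,\infty)$ containing $1$, with $V_i''>0$ and $V_i(1)=V_i'(1)=0$. We take $V_i$ smooth, although each statement uses only finitely many derivatives. The tension is $\G^i(\R^i_x)$, where $\G^i(\p)=V_i'(|\p|)\p/|\p|$.

An \emph{end} $v$ consists of a string $i(v)$ and a point $x_v\in\{0,L_{i(v)}\}$. We set $\epsilon_v=-1$ if $x_v=0$ and $\epsilon_v=1$ otherwise. Let $\cE^j$ be the set of ends at node $j$, and $\cE^M$ the set of all ends at multiple nodes. Each $v\in\cE^M$ carries a mass $m_v>0$. Distinct ends $v,w$ at the same node are joined with stiffness $\kappa_{vw}=\kappa_{wv}\ge0$, where zero means that there is no spring. The Laplacian at a multiple node $j$ is given by
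\[
(\bL^j\xi)_v=\sum_{w\in\cE^j\setminus\{v\}}\kappa_{vw}(\xi_v-\xi_w).
\]
We put $\bL=\diag(\bL^j)$ and $\M=\diag(m_v)$. With $\Y_v=\R^{i(v)}(x_v,\cdot)$, the equations derived in \cite{LRW} are
\begin{equation}\label{E}\tag{E}
\begin{dcases}
\rho_i\R^i_{tt}=[\G^i(\R^i_x)]_x-\rho_ig\e,& i\in\cI,\\
m_v\Y_v''+(\bL\Y)_v=-\epsilon_v\G^{i(v)}(\R_x^{i(v)}(x_v,\cdot)),& v\in\cE^M,\\
\Y_v=\U_v,&v\notin\cE^M.
\end{dcases}
\end{equation}
Here $g\ge0$ and $\e$ is the vertical unit vector. An end at a simple node is either \emph{clamped}, meaning that $\U_v$ is a fixed point, or \emph{controlled}. We use the same words for its string.

Fix a \emph{stretched equilibrium} $\R^e$, that is, a stationary solution with $|\R^{e,i}_x|>1$ everywhere. At $\p=\R^{e,i}_x(x)$ the symmetric matrix $P_i(x):=D\G^i(\p)$ has the eigenvalue $V_i''(|\p|)>0$ in the direction of $\p$, and the eigenvalue $V_i'(|\p|)/|\p|>0$ on $\p^\perp$. In particular $\R^e$ is smooth. Let $\rho_i\mu_i(x)^2$, with $\mu_i>0$, be the smaller eigenvalue. The \emph{traveling time} of string $i$ is
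\[
T_i:=\int_0^{L_i}\frac{dx}{\mu_i(x)}.
\]
It does not exceed the time denoted by $T_i$ in \cite{LRW}.

Set $\br^i=\R^i-\R^{e,i}$ and $\N^i(x,\p)=\G^i(\R^{e,i}_x(x)+\p)-\G^i(\R^{e,i}_x(x))$. The \emph{traces} of $\br^i$ at an end $v$ are the displacement and the force,
\[
\y_v=\br^i(x_v,\cdot),\qquad \f_v=-\epsilon_v\N^i(x_v,\br^i_x(x_v,\cdot)).
\]
Since $\N^i(x,\cdot)$ is a diffeomorphism near $0$, small traces are equivalent to small Cauchy data at $x_v$. System \eqref{E} becomes
\begin{equation}\label{Ep}\tag{E$'$}
\begin{dcases}
\rho_i\br^i_{tt}=[\N^i(x,\br^i_x)]_x,& i\in\cI,\\
\M\y''+\bL\y=\f&\text{on }\cE^M,\\
\y_v=0&\text{at clamped ends},\\
\y_v=\bu_v&\text{at controlled ends}.
\end{dcases}
\end{equation}

\begin{definition}
An \emph{orientation} names one end of each string its tail and the other its head, so that controlled ends are tails and clamped ends are heads. At a multiple node $j$, the heads form the set $\cE^j_\tin$ and the tails form the set $\cE^j_\tout$. The orientation is \emph{admissible} if the block of $\bL^j$ with rows in $\cE^j_\tout$ and columns in $\cE^j_\tin$ satisfies
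\begin{equation}\label{rank}\tag{R}
\rank \bL^j_{\tout,\tin}=\#\cE^j_\tout\qquad\text{at every multiple node }j.
\end{equation}
It is \emph{graded} if there are integers $\ell_j$, $j\in\cJ$, with minimum $0$, such that $\ell_{j'}=\ell_j+1$ whenever a string runs from $j$ to $j'$. Such a string $i$ is then given the \emph{order}
\begin{equation}\label{orders}
s_i=2+3\ell_j.
\end{equation}
\end{definition}

\begin{remark}\label{rem:one}
Every orientation of a tree is graded. Moreover, the tension of a stretched equilibrium never vanishes, so the second line of \eqref{E} forces each mass to carry a spring. If a tree has exactly one clamped end, orient all strings towards it. Each block in \eqref{rank} is then a single nonzero row, so this orientation is admissible.
\end{remark}

\section{Well-posedness of \texorpdfstring{\eqref{E}}{(E)}}\label{sec:wp}

For integers $s_i\ge2$ and $\s=(s_i)$, the state space is
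\[
\bH_\s=\prod_{i\in\cI}C^{s_i}([0,L_i];\re^3)\times C^{s_i-1}([0,L_i];\re^3).
\]
The \emph{state} of $\br$ at time $t$ is $(\br,\br_t)(\cdot,t)$. A solution is \emph{of class $\s$} if $\br^i\in C^{s_i}([0,L_i]\times[0,T])$ for all $i$. We then write $\|\br\|_\s=\max_i\|\br^i\|_{s_i}$.

Let $X\in\bH_\s$ be a small initial state. At an end $v$ of string $i$, the string equation expresses the derivatives $\y_v^{(q)}(0)$, $q\le s_i$, and $\f_v^{(q)}(0)$, $q\le s_i-1$, through the derivatives of $X$ at $x_v$. Call these expressions $\y_{v,q}$ and $\f_{v,q}$. They are bounded by $C\|X\|$, and they are zero if $X$ vanishes near $x_v$.

Suppose now that $\s$ is given by \eqref{orders}. Consider the relations
\begin{equation}\label{comp}
m_v\y_{v,q+2}+\sum_{w\in\cE^j}\bL_{vw}\y_{w,q}=\f_{v,q},\qquad v\in\cE^j\subset\cE^M.
\end{equation}
For a head $v$, we use \eqref{comp} with $q=s_{i(v)}-1$ to define one more vector, $\y_{v,s_{i(v)}+1}$. We call $X$ \emph{compatible} if \eqref{comp} holds for all $v\in\cE^M$ and $0\le q\le s_{i(v)}-2$, and if $\y_{v,q}=0$ for $q\le s_{i(v)}$ at clamped ends. Controls \emph{match} $X$ if $\bu_v^{(q)}(0)=\y_{v,q}$ for $q\le s_{i(v)}$.

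Differentiating the node conditions shows that all states of a solution of class $\s$ are compatible. Compatibility is preserved by time reversal.

\begin{theorem}\label{thm:wp}
Fix a graded orientation and $T>0$. Let $X\in\bH_\s$ be compatible, and let the controls $\bu_v\in C^{s_{i(v)}}([0,T];\re^3)$ match $X$. If $\delta=\|X\|+\sum_v\|\bu_v\|_{s_{i(v)}}$ is small enough, then \eqref{Ep} has a solution with initial state $X$, unique among solutions that are small in $C^2$. It is of class $\s$, and
\[
\|\br\|_\s+\sum_{v\in\cE^M}\|\y_v\|_{p_v}\le C\delta,
\qquad
p_v:=\begin{cases}s_{i(v)}+1&\text{for a head},\\ s_{i(v)}&\text{for a tail}.\end{cases}
\]
\end{theorem}

We begin with a single string. Part (b) of the next lemma is the sidewise step of the constructive method \cite{Li}.

\begin{lemma}\label{lem:string}
Consider the equation of one string $i$, and let $s\ge2$.
\begin{enumerate}
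\item[(a)] Let the initial state $X\in C^s\times C^{s-1}$ and the Dirichlet data $\y\in C^s$ at both ends be small, with $\y_v^{(q)}(0)=\y_{v,q}$ for $q\le s$. Then there is a solution with
\[
\|\br\|_{s,t}\le C(\|X\|+\|\y\|_{s,t}),\qquad 0<t\le T.
\]
Two solutions on $[0,t]$ that are small in $C^2$ and have the same initial state satisfy $\|\br-\tilde\br\|_{1,t}\le C\|\y-\tilde\y\|_{1,t}$.
\item[(b)] Let $a>0$ and $a+T_i<b<T/2$. Let $\hat\br\in C^s([0,L_i]\times[0,T])$ be small and solve the equation for $t\in J_b$. Let $(\y,\f)\in C^s\times C^{s-1}$ be small on $[0,T]$ and agree on $J_b$ with the traces of $\hat\br$ at one end. Then there is a solution $\br$ with traces $(\y,\f)$ at that end and
\[
\|\br\|_s\le C(\|\y\|_s+\|\f\|_{s-1}+\|\hat\br\|_s).
\]
It has the same states as $\hat\br$ at $t=0$ and $t=T$. Its traces at the other end agree with those of $\hat\br$ on $J_a$.
\end{enumerate}
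\end{lemma}

\begin{proof}
We drop the index on $\rho_i,L_i,\mu_i,\N^i$. In (b) we may assume that the given end is $x=L$.

\step{Step 1 (first order system).}
For $\w=(\w_1,\w_2)=(\br_x,\br_t)$ the equation reads
\[
\w_t-\begin{pmatrix}0&I\\ \rho^{-1}D_\p\N(x,\w_1)&0\end{pmatrix}\w_x=\begin{pmatrix}0\\ \rho^{-1}(\partial_x\N)(x,\w_1)\end{pmatrix}.
\]
Conversely, a $C^{s-1}$ solution $\w$ is the gradient of a $C^s$ solution $\br$. For small $\w_1$, complete the unit tangent of the string to a smooth orthonormal frame $\q_k(x,\w_1)$, $k=1,2,3$. The system has smooth nonzero speeds $\pm c_k$ with eigenvectors $(\q_k,\mp c_k\q_k)$. Solving for $\w_x$ gives a system with evolution variable $L-x$ and the same eigenvectors. Both problems therefore take the form
\begin{equation}\label{fos}
\w_\tau+A(\sigma,\tau,\w)\w_\sigma=F(\sigma,\tau,\w),\qquad F(\sigma,\tau,0)=0,
\end{equation}
on a rectangle.

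In (a) we prescribe $\w_2=\y_v'$ at $x=0,L$. In (b) the pair $(\y,\f)$ gives $\w$ at $x=L$, and we prescribe $\w_1=\hat\br_x$ at $t=0,T$. By the form of the eigenvectors and the implicit function theorem, each of these lateral conditions determines the incoming characteristic components from the outgoing ones and the data. The corner conditions hold up to order $s-1$. In (a) this is assumed. In (b) it holds because the data near the corners are those of the solution $\hat\br$.

We use two classical facts. The first is the semi-global existence theorem; see \cite[Chapter~2]{Li}, and \cite{W} for nonautonomous coefficients. It concerns a smooth system \eqref{fos} on a fixed rectangle, with smooth nonzero real eigenvalues, a smooth basis of eigenvectors, and lateral conditions of the above kind. It states that $C^1$-small data satisfying the corner conditions of orders $0$ and $1$ produce a unique $C^1$ solution, whose $C^1$ norm tends to zero with that of the data.

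The second fact is a linear estimate. Let $\w$ be small in $C^1$, let $B$ be continuous and bounded, and let $\z$ be a continuous distributional solution of $\z_\tau+A(\sigma,\tau,\w)\z_\sigma=B\z$. Then
\begin{equation}\label{lin}
\sup_{\tau\le\tau_0}|\z|\le C\Big(\sup_{\tau=0}|\z|+\sup_{\tau\le\tau_0}|\text{lateral data of }\z|\Big).
\end{equation}
This follows by integrating along characteristics, on intervals shorter than the crossing time, and applying Gronwall's inequality. The proof also applies to several copies of $A$, and to any subdomain that contains the backward characteristics through its points. The difference of two small $C^1$ solutions of \eqref{fos} solves such a linear system.

\step{Step 2 (higher regularity).}
Differentiate \eqref{fos} formally in $\tau$, and eliminate the $\sigma$-derivatives in the lower order terms by means of $A^{-1}$. For $\z_l=\partial_\tau^l\w$ this gives
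\begin{equation}\label{prol}
\partial_\tau\z_l+A(\sigma,\tau,\z_0)\partial_\sigma\z_l=F_l(\sigma,\tau,\z_0,\dots,\z_l),
\end{equation}
where $F_l$ is smooth and vanishes when $\z_0=\dots=\z_l=0$. Apply the existence theorem to the system \eqref{prol}, $0\le l\le s-2$, with the differentiated data. It yields a small $C^1$ solution.

By induction on $l<s-2$, the continuous function $\partial_\tau\z_l$ solves in distributions the same problem as $\z_{l+1}$. Applying \eqref{lin} to their difference shows that they coincide. Hence $\w=\z_0$ satisfies $\partial_\tau^l\w\in C^1$ for $l\le s-2$. The identities $\partial_\sigma\z_l=A^{-1}(F_l-\partial_\tau\z_l)$ then give $\w\in C^{s-1}$.

Finally, $(\partial_\tau^l\w)_{l\le s-1}$ is a bounded continuous solution of \eqref{prol}. Since the $F_l$ vanish at zero, \eqref{lin} applies to it and gives the stated norm bounds. The difference estimate in (a) also follows from \eqref{lin}.

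\step{Step 3 (domain of determinacy).}
In (b), normalize $\br$ by $\br(L,0)=\y(0)$, so that $\br(L,\cdot)=\y$. Choose $\theta>1$ with $a+\theta T_i\le b$, and put
\[
\gamma(x)=a+\theta\int_0^x\frac{dx'}{\mu(x')}.
\]
The characteristics of a small solution satisfy $|dt/dx|\le\gamma'(x)$. When followed towards increasing $x$, they stay in $\{0\le t\le\gamma(x)\}$ until they reach $x=L$ or $t=0$. In this domain $\br$ and $\hat\br$ solve the same problem, so they agree by \eqref{lin}. The same holds in $\{T-\gamma(x)\le t\le T\}$. Since $\gamma\ge\gamma(0)=a>0$, the remaining claims follow.
\end{proof}

The next lemma is a version of the $C^2$ theory of \cite{WLL19,LRW}. It allows a source term and a nonsymmetric coupling, which we shall need for stars.

\begin{lemma}\label{lem:C2}
For any finite family of strings, replace the node conditions in \eqref{Ep} by $\M\y''+\K\y=\f+\h$, where $\K$ is a fixed real matrix. Let the initial state, the controls and $\h$ have small total norm $\delta$ in $C^2\times C^1$, $C^2$ and $C^1$, respectively. Assume that the Dirichlet data have the derivatives $\y_{v,q}$, $q\le2$, at $t=0$, and that the node conditions hold at $t=0$ with $\y_v''(0)=\y_{v,2}$. Then there is a solution with
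\[
\|\br\|_2+\sum_{v\in\cE^M}\|\y_v\|_3\le C\delta.
\]
On each interval $[0,t]$ it is the only small $C^2$ solution.
\end{lemma}

\begin{proof}
Let $\y=(\y_v)_{v\in\cE^M}$ be small in $C^2$, with initial derivatives $\y_{v,q}$, $q\le2$. Solve the Dirichlet problems by Lemma~\ref{lem:string}(a), and call the resulting forces $\f[\y]$. Define $\Gamma\y$ by
\[
\M(\Gamma\y)''=\f[\y]-\K\y+\h,
\]
with the same initial value and velocity as $\y$. By assumption, it also has the same second derivative at $0$. Lemma~\ref{lem:string}(a) gives $\|\Gamma\y\|_{3,t}\le C(\delta+\|\y\|_{2,t})$ and
\[
\|\Gamma\y\|_{2,t}\le C_1\delta+C_1\int_0^t\|\y\|_{2,t'}\,dt',\qquad
\|\Gamma\y-\Gamma\tilde\y\|_{1,t}\le C_1\int_0^t\|\y-\tilde\y\|_{1,t'}\,dt'.
\]
Iterate $\Gamma$, starting from the quadratic Taylor polynomial, whose norm we may assume to be at most $C_1\delta$. All iterates satisfy $\|\y\|_{2,t}\le C_1\delta e^{C_1t}$, so they are defined when $\delta$ is small. They converge in $C^1$ and are bounded in $C^3$, hence they converge in $C^2$. The limit is a fixed point with the stated bounds. Uniqueness follows from the difference estimate and Gronwall's inequality.
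\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Lemma~\ref{lem:C2} gives the small $C^2$ solution. We prove by induction on $q\ge2$ that
\[
\br^i\in C^{\min(q,s_i)},\qquad \y_v\in C^{\min(q,p_v)}\quad(v\in\cE^M),
\]
with norms at most $C\delta$, and that the initial derivatives of $\y_v$ up to this order are the $\y_{v,l}$. The case $q=2$ is known.

We have $p_v\le s_{i(v)}+1$. By \eqref{orders}, we also have $p_w\ge p_v-2$ for ends at the same node. The induction hypothesis thus shows that
\[
m_v\y_v''=\f_v-(\bL\y)_v\in C^{\min(q+1,p_v)-2}.
\]
So $\y_v\in C^{\min(q+1,p_v)}$, and \eqref{comp} identifies its initial derivatives. Since $p_v\ge s_{i(v)}$, Lemma~\ref{lem:string}(a) applies to string $i$ with $s=\min(q+1,s_i)$. By uniqueness, the solution it provides is $\br^i$. This completes the induction.
\end{proof}

\section{Controllability properties of \texorpdfstring{\eqref{E}}{(E)}}\label{sec:control}

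A graded orientation has no directed cycle. We denote by $\overline T$ the largest sum of the $T_i$ along a directed path.

\begin{theorem}[Local exact controllability]\label{thm:local}
Let $\R^e$ be a stretched equilibrium of a network with a graded admissible orientation. Let $\s$ be given by \eqref{orders}, and let $T>2\overline T$. For all sufficiently small compatible states $X^0,X^T\in\bH_\s$, there are controls $\bu_v\in C^{s_{i(v)}}([0,T];\re^3)$ that steer \eqref{Ep} from $X^0$ to $X^T$ in time $T$. The solution is of class $\s$ and satisfies
\begin{equation}\label{cost}
\|\br\|_\s\le C(\|X^0\|+\|X^T\|).
\end{equation}
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:wp}, every state reached from the equilibrium by small controls of this regularity is a compatible element of $\bH_\s$. Hence Theorem~\ref{thm:local} identifies the locally reachable states. On a star the controls are of class $C^2$, and neither the order $5$ on the clamped strings nor the compatibility conditions can be relaxed. The statement in \cite{LRW} lists only low order compatibility conditions and $C^2$ potentials. Its proof works with a $C^5$ solution on the clamped string, which calls for the conditions used here and for a smoother potential.
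\end{remark}

For the converse we use a weaker property, which makes sense for arbitrary orders.

\begin{definition}\label{def:null}
Let $s_i\ge2$ be any integers. The network is \emph{null controllable at linear cost} in $\bH_\s$ in time $T$ if the following holds for some $C$. Every sufficiently small $X\in\bH_\s$ that vanishes near all ends is steered to the zero state at time $T$ by a solution of \eqref{Ep} of class $\s$ with $\|\br\|_\s\le C\|X\|$.
\end{definition}

\begin{theorem}[Rank criterion on trees]\label{thm:nec}
Let $\cG$ be a tree, with any choice of clamped and controlled ends, and let $\R^e$ be a stretched equilibrium. The following are equivalent.
\begin{enumerate}
\item[(i)] There is an admissible orientation.
\item[(ii)] The network is null controllable at linear cost for some $\s$ and some $T$.
\end{enumerate}
When they hold, Theorem~\ref{thm:local} applies.
\end{theorem}

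A star has only one orientation. We identify each string with its end at the junction, and denote by $\cA$ and $\cC$ the sets of clamped and controlled strings. We assume that both are nonempty. Then $s_i=5$ on $\cA$ and $s_i=2$ on $\cC$, and the criterion reads
\[
\rank\bL_{\cA\cC}=\#\cA.
\]

\begin{theorem}[Control time on stars]\label{thm:star}
Consider a star with a stretched equilibrium and the orders just described.
\begin{enumerate}
\item[(a)] If $\cB\subset\cC$ and $\bL_{\cA\cB}$ is square and invertible, then the conclusion of Theorem~\ref{thm:local} holds for
\[
T>2\max\Big\{\max_{k\in\cC}T_k,\ \max_{i\in\cA}T_i+\max_{k\in\cB}T_k\Big\}.
\]
In particular, if $\cA=\{1\}$, it holds without any assumption on the springs for
\[
T>T_*:=2\max\Big\{\max_{k\ge2}T_k,\ T_1+\min_{k\sim1}T_k\Big\}.
\]
\item[(b)] Let $\cA=\{1\}$ and $g=0$. Assume that $V_i'(\lambda_i)/\lambda_i\le V_i''(\lambda_i)$ for all $i$, where $\lambda_i=|\R^{e,i}_x|$. Assume also that, at equilibrium, string $1$ and the strings $k\sim1$ are parallel to one plane. Then, for $T<T_*$, the star is not null controllable at linear cost in $\bH_\s$ in time $T$.
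\end{enumerate}
\end{theorem}

The inequality in (b) holds for Hooke's law $V_i(\lambda)=h_i(\lambda-1)^2/2$. The plane always exists if string $1$ has a single neighbor. It also exists if $n\le3$, because the tensions add up to zero.

Finally, let $\cS$ be the set of stretched equilibria with the given clamped positions and arbitrary positions of the controlled ends. We give it the $C^1$ topology.

\begin{theorem}[Global-local exact controllability]\label{thm:global}
Suppose that there is a graded admissible orientation, and let $\R^e_0,\R^e_1$ lie in the same connected component of $\cS$. Then there is $T>0$ such that every compatible state close to $(\R^e_0,0)$ in $\bH_\s$ can be steered in time $T$ to every compatible state close to $(\R^e_1,0)$, by a solution of \eqref{E} of class $\s$.

If $\cG$ is a tree with exactly one clamped end and all spring graphs are connected, then $\cS$ is connected. In this case the conclusion holds for any two stretched equilibria.
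\end{theorem}

\subsection{Proof of the local exact controllability result}
We follow the forward, backward and sidewise scheme of \cite{Li,LRW}. In \cite{LRW} the equation of the clamped string's mass is solved for the position of one neighbor. Here the equations of all outgoing masses are solved at once.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $\delta=\|X^0\|+\|X^T\|$. Choose numbers $0<a_j\le b<T/2$ such that $a_{j'}>a_j+T_i$ whenever string $i$ runs from $j$ to $j'$. For instance, let $a_j$ be the longest traveling time of a directed path ending at $j$, plus a small positive multiple of $1+\ell_j$.

\step{Step 1 (forward and backward problems on the network).}
Use as controls the Taylor polynomials that match $X^0$. Theorem~\ref{thm:wp} gives a solution $\br_F$ on $[0,T]$ with initial state $X^0$. Reversing time, we obtain a solution $\br_B$ with final state $X^T$. Let $\chi(t)$ be smooth, equal to $1$ on $[0,b]$ and to $0$ on $[T-b,T]$, and set
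\[
\hat\br=\chi\br_F+(1-\chi)\br_B.
\]
This function solves \eqref{Ep} for $t\in J_b$. Denote its traces by $(\hat\y_v,\hat\f_v)$. We have $\|\hat\br\|_\s\le C\delta$, and $\|\hat\y_v\|_{p_v}\le C\delta$ for $v\in\cE^M$.

\step{Step 2 (sidewise problems).}
We construct the strings whose head is at node $j$ by downward induction on $\ell_j$. Each $\br^i$ will be a $C^{s_i}$ solution of the string equation, of norm at most $C\delta$, with the prescribed initial and final states. If its tail is at node $k$, its traces there will agree with those of $\hat\br^i$ on $J_{a_k}$.

By Lemma~\ref{lem:string}(b), it suffices to give at each head $v\in\cE^j$ a pair $(\y_v,\f_v)\in C^{s_{i(v)}}\times C^{s_{i(v)}-1}$, of norm at most $C\delta$, that equals $(\hat\y_v,\hat\f_v)$ on $J_{a_j}$. At a clamped end we take $(0,\hat\f_v)$.

\step{Step 3 (transfer across a junction).}
Let $j$ be a multiple node, and let $s$ be the order of its incoming strings. The outgoing strings have already been constructed. They provide $\y_\tout\in C^{s+3}$ and $\f_\tout\in C^{s+2}$. By \eqref{rank}, the matrix $B=\bL^j_{\tout,\tin}$ has a right inverse $B^+$. Define
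\begin{align*}
\y_\tin&=\hat\y_\tin+B^+\big(\f_\tout-\M_\tout\y_\tout''-\bL^j_{\tout,\tout}\y_\tout-B\hat\y_\tin\big),\\
\f_\tin&=\M_\tin\y_\tin''+(\bL^j\y)_\tin.
\end{align*}
If there is no outgoing string, the first formula means $\y_\tin=\hat\y_\tin$.

The first formula makes the outgoing rows of the node condition hold, and the second one is the incoming rows. We have $\y_\tin\in C^{s+1}$ and $\f_\tin\in C^{s-1}$, with norms at most $C\delta$. On $J_{a_j}$ the outgoing traces are those of $\hat\br$, which satisfies the node condition there. So the bracket vanishes on $J_{a_j}$, and $(\y_\tin,\f_\tin)=(\hat\y_\tin,\hat\f_\tin)$ on that set. This completes the induction.

The resulting $\br$ satisfies the string equations, the node conditions and the clamping conditions. It has the prescribed states and obeys \eqref{cost}. Its values at the controlled ends are the required controls.
\end{proof}

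\subsection{Proof of the rank criterion}
We construct approximate standing waves that avoid the controlled strings. For rigid junctions, the use of simultaneous resonances for this purpose is classical \cite{DZ,ADJL}. Here we also need suitable displacements of the masses, and resonances for all polarizations of curved strings.

The first lemma uses a linear algebraic variant of zero forcing \cite{AIM}. Its proof is also an algorithm for deciding condition (i). Given $\xi\in\re^{\cE^j}$, call an end $v\in\cE^j$ \emph{silent} if $\xi_v=(\bL^j\xi)_v=0$.

\begin{lemma}\label{lem:comb}
Suppose that there is no admissible orientation. Then there are a proper subset $\cK\subset\cI$, containing all controlled strings, and vectors $\xi^j\in\re^{\cE^j}$ at the multiple nodes, such that $v\in\cE^j$ is silent for $\xi^j$ exactly when $i(v)\in\cK$.
\end{lemma}

\begin{proof}
For $\cK\subset\cI$, let $W_j(\cK)$ be the space of all $\xi\in\re^{\cE^j}$ for which every $v\in\cE^j$ with $i(v)\in\cK$ is silent. Start with the set $\cK$ of controlled strings, oriented away from their controlled ends. Whenever an end $v$ at a multiple node $j$ has $i(v)\notin\cK$ and is silent for all $\xi\in W_j(\cK)$, add $i(v)$ to $\cK$ and declare $v$ its tail. Repeat as long as possible.

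Suppose that the process ends with $\cK=\cI$. It has then produced an orientation. Let $\xi\in\re^{\cE^j}$ satisfy $\xi_\tin=0$ and $\bL^j_{\tin,\tout}\xi_\tout=0$, so that all heads at $j$ are silent for $\xi$. Then $\xi\in W_j(\cK)$ at the start. This persists at each step, since a new end at $j$ is either a head, or a tail that is silent for all of $W_j(\cK)$. Thus $\xi\in W_j(\cI)=\{0\}$. Hence $\bL^j_{\tin,\tout}$ is injective, and its transpose satisfies \eqref{rank}. This contradicts the assumption.

So the process ends with $\cK\ne\cI$. For each $v\in\cE^j$ with $i(v)\notin\cK$, the vectors for which $v$ is silent form a proper subspace of $W_j(\cK)$. Choose $\xi^j\in W_j(\cK)$ outside these finitely many subspaces.
\end{proof}

The standing waves of the linearized string $i$ solve
\begin{equation}\label{ode}
\bphi'=\omega P_i^{-1}\bpsi,\qquad\bpsi'=-\omega\rho_i\bphi,\qquad 0\le x\le L_i.
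\end{equation}

\begin{lemma}\label{lem:res}
Solutions of \eqref{ode} satisfy $\max(|\bphi|+|\bpsi|)\le C\min(|\bphi|+|\bpsi|)$, with $C$ independent of $\omega\in\re$. Moreover, there is a sequence $\omega\to+\infty$ with the following property. On every string, if $\bphi(x_v)=0$ at one end $v$, then $|\bphi(x_w)|\le o(1)|\bpsi(x_v)|$ at the other end $w$, uniformly in the solution.
\end{lemma}

\begin{proof}
Write $P_i=\rho_iQD^2Q^T$, with $Q(x)$ orthogonal and $D(x)$ positive diagonal, both smooth. The variables $\z_\pm=Q^T\bpsi\pm\ii\rho_iDQ^T\bphi$ satisfy
\[
\z'=\ii\omega\Lambda(x)\z+B(x)\z,\qquad\Lambda=\diag(D^{-1},-D^{-1}),
\]
where $B$ is continuous and independent of $\omega$. Put $\Theta(x)=\int_0^x\Lambda$. Then $e^{-\ii\omega\Theta}\z$ solves a linear system with the uniformly bounded matrix $e^{-\ii\omega\Theta}Be^{\ii\omega\Theta}$. Gronwall's inequality gives the first claim.

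Expand the fundamental matrix of this system in its Picard series. Each entry of the $q$-th term is a finite sum of integrals $\int e^{\ii\omega\vartheta}k$ over a $q$-dimensional simplex. Here $\vartheta$ is real, $\vartheta$ and $k$ do not depend on $\omega$, and the integrals of the $|k|$ add up to at most $C^q/q!$. Therefore each entry of the transfer matrix of \eqref{ode} between the two ends is, as a function of $\omega$, the Fourier transform of a finite complex measure.

Collect in one vector $S(\omega)$ the entries of the blocks $\bpsi(x_v)\mapsto\bphi(x_w)$, for all strings and both directions. System \eqref{ode} is invariant under $(\omega,\bphi,\bpsi)\mapsto(-\omega,-\bphi,\bpsi)$, so $S$ is odd. Its measure is then odd, and so is the atomic part of that measure. Write $S=S_1+S_2$, where $S_1$ comes from the atomic part.

The function $S_1$ is almost periodic and uniformly continuous, and $S_1(0)=0$. Hence $\{\omega>0:|S_1(\omega)|<\varepsilon\}$ has positive lower density for every $\varepsilon>0$. By Wiener's theorem, the Fourier transform of a finite measure without atoms has mean square zero; see \cite[Chapter~VI]{Ka} for both facts. So $\{\omega>0:|S_2(\omega)|\ge\varepsilon\}$ has density zero. It follows that $|S(\omega)|<2\varepsilon$ for arbitrarily large $\omega$.
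\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Orientations of a tree are graded, and states vanishing near the ends are compatible. So (i) implies (ii) by Theorem~\ref{thm:local}. Assume now that (ii) holds and (i) fails.

Take $\cK$ and $\xi=(\xi^j)$ from Lemma~\ref{lem:comb}. Let $\cT$ be a connected component of the subgraph formed by the strings outside $\cK$. It is a tree and contains no controlled string. Below, $\omega$ runs through large terms of the sequence of Lemma~\ref{lem:res}, and $C,c$ do not depend on $\omega$.

\step{Step 1 (an approximate standing wave).}
Put $d_v=((\bL-\omega^2\M)\xi)_v$. At a silent end, $d_v=\xi_v=0$. At any other end in $\cE^M$, whether or not $\xi_v=0$, we have for large $\omega$
\begin{equation}\label{dv}
d_v\ne0,\qquad|\xi_v|\le C\omega^{-2}|d_v|.
\end{equation}
We construct vectors $\p_j\in\re^3\setminus\{0\}$ at the multiple nodes of $\cG$ that lie in $\cT$, and solutions $(\bphi_i,\bpsi_i)$ of \eqref{ode} on the strings of $\cT$, such that
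\begin{equation}\label{match}
-\epsilon_v\omega\bpsi_{i(v)}(x_v)=d_v\p_j,\qquad v\in\cE^j,\ i(v)\in\cT.
\end{equation}
Choose $\p_j$ at one such node and move outwards. When we enter string $i$ through an end $v$, we impose \eqref{match} and $\bphi_i(x_v)=0$. This determines the solution, and we set $\alpha_i=|\bpsi_i(x_v)|>0$. At the other end $w$, Lemma~\ref{lem:res} gives $|\bphi_i(x_w)|=o(\alpha_i)$ and $|\bpsi_i(x_w)|\ge c\alpha_i$. If $w$ lies at a multiple node, then \eqref{match} defines the nonzero vector $\p$ of that node. Since $\cT$ is a tree, no node is reached twice.

Put $\bet_v=\xi_v\p_j$ for all ends $v$ at these multiple nodes $j$, and $\bet_v=0$ at all other ends. Put $\bphi_i=0$ outside $\cT$. Then
\begin{equation}\label{quasi}
(P_i\bphi_i')'=-\omega^2\rho_i\bphi_i,\qquad
-\epsilon_v(P_{i(v)}\bphi_{i(v)}')(x_v)=((\bL-\omega^2\M)\bet)_v\quad(v\in\cE^M).
\end{equation}
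For ends of strings in $\cT$ the second identity is \eqref{match}. For the remaining ends both sides vanish, because such an end is silent or lies at a node outside $\cT$. For the same reason $\bet_v=0$ at those ends. By \eqref{dv} and \eqref{match}, $|\bet_v|\le C\alpha_{i(v)}/\omega$ when $i(v)\in\cT$. Consequently
\begin{equation}\label{gap}
|\bet_v-\bphi_{i(v)}(x_v)|=o(\alpha_{i(v)})\qquad\text{whenever }i(v)\in\cT.
\end{equation}

\step{Step 2 (an almost free oscillator).}
For a small $C^2$ solution of \eqref{Ep}, with any controls, set
\[
Z(t)=\sum_{i\in\cT}\int_0^{L_i}\rho_i\br^i\cdot\bphi_i\,dx+\sum_{v\in\cE^M}m_v\y_v\cdot\bet_v.
\]
We have $\N^i(x,\p)=P_i(x)\p+O(|\p|^2)$. Two integrations by parts therefore give
\begin{multline*}
\int_0^{L_i}\rho_i(\br^i_{tt}+\omega^2\br^i)\cdot\bphi_i\,dx\\
=-\sum_{v:\,i(v)=i}\big(\f_v\cdot\bphi_i(x_v)+\epsilon_v\y_v\cdot(P_i\bphi_i')(x_v)\big)+O_\omega(\|\br\|_1^2).
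\end{multline*}
Sum over $i\in\cT$ and add the node conditions multiplied by $\bet_v$. The terms containing $\y$ cancel, by \eqref{quasi}, the symmetry of $\bL$, and $\y_v=0$ at clamped ends. We obtain
\begin{equation}\label{osc}
Z''+\omega^2Z=\sum_{v:\,i(v)\in\cT}\f_v\cdot\big(\bet_v-\bphi_{i(v)}(x_v)\big)+O_\omega(\|\br\|_1^2).
\end{equation}

\step{Step 3 (choice of the initial state).}
Fix on each string a smooth nonzero function $\zeta_i\ge0$ with compact support in $(0,L_i)$. By \eqref{ode},
\[
(\bphi_i\cdot\bpsi_i)'=\omega\big(P_i^{-1}\bpsi_i\cdot\bpsi_i-\rho_i|\bphi_i|^2\big).
\]
So, for $i\in\cT$, the integrals of $\zeta_iP_i^{-1}\bpsi_i\cdot\bpsi_i$ and of $\zeta_i\rho_i|\bphi_i|^2$ differ by $O(\alpha_i^2/\omega)$. By Lemma~\ref{lem:res}, their sum is at least $c\alpha_i^2$. Hence $\int\zeta_i\rho_i|\bphi_i|^2\ge c\alpha_i^2$ for large $\omega$.

Let $\beta=\max_{i\in\cT}\alpha_i\omega^{-s_i}$, and let $k$ attain this maximum. Take the initial state $X$ with zero velocity and with displacement
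\[
\br^k(\cdot,0)=\varepsilon\,\omega^{-s_k}\alpha_k^{-1}\zeta_k\bphi_k,\qquad\br^i(\cdot,0)=0\quad(i\ne k).
\]
Differentiating \eqref{ode} gives $\|\bphi_k\|_{s_k}\le C\alpha_k\omega^{s_k}$, so $\|X\|\le C\varepsilon$. For small $\varepsilon>0$, (ii) provides a solution that reaches zero at time $T$, with $\|\br\|_\s\le C\varepsilon$. For this solution
\[
Z(0)\ge c\varepsilon\beta,\qquad Z'(0)=Z(T)=Z'(T)=0.
\]
The initial and final states vanish near the ends. So $\f_v$ and its derivatives up to order $s_{i(v)}-1$ vanish at $t=0$ and $t=T$. Integrating by parts $s_{i(v)}-1$ times, we get
\[
\Big|\int_0^T\f_v(t)\sin\omega t\,dt\Big|\le C\varepsilon\,\omega^{1-s_{i(v)}}.
\]
Multiply \eqref{osc} by $\sin\omega t$ and integrate over $[0,T]$. The left side equals $\omega Z(0)$. With \eqref{gap} we find
\[
c\,\varepsilon\omega\beta\le o(1)\,\varepsilon\omega\beta+C_\omega\varepsilon^2,
\]
where $o(1)$ does not depend on $\varepsilon$. Fix $\omega$ so large that $o(1)<c/2$, and let $\varepsilon\to0$. This is a contradiction.
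\end{proof}

\subsection{Proof of the control time result}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
The special case in (a) follows from the general one by Remark~\ref{rem:one}: take $\cB=\{k\}$, where $k\sim1$ has the least traveling time.

\step{Step 1 (upper bound).}
Let $\cD=\cC\setminus\cB$. Choose $a$ and $b<T/2$ with
\[
a>\max_\cB T_k,\qquad b>a+\max_\cA T_i,\qquad b>\max_\cC T_k.
\]
Define $\delta,\br_F,\br_B,\chi,\hat\br$ and construct the clamped strings as in the proof of Theorem~\ref{thm:local}. Their traces $(\y_\cA,\f_\cA)\in C^5\times C^4$ at the junction agree with those of $\hat\br$ on $J_a$. The rows $\cA$ of the node condition are equivalent to
\begin{equation}\label{elim}
\y_\cB=\q-\bL_{\cA\cB}^{-1}\bL_{\cA\cD}\y_\cD,\qquad
\q:=\bL_{\cA\cB}^{-1}(\f_\cA-\M_\cA\y_\cA''-\bL_{\cA\cA}\y_\cA)\in C^3.
\end{equation}
After this substitution the rows $\cD$ become
\begin{equation}\label{red}
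\M_\cD\y_\cD''+\K\y_\cD=\f_\cD+\h,
\end{equation}
where $\K=\bL_{\cD\cD}-\bL_{\cD\cB}\bL_{\cA\cB}^{-1}\bL_{\cA\cD}$, and $\h=-\bL_{\cD\cA}\y_\cA-\bL_{\cD\cB}\q$ is already known.

Consider the strings of $\cD$ alone, with node condition \eqref{red}. The restrictions of $\br_F$ and $\br_B$ solve this system on $[0,a]$ and on $[T-a,T]$, respectively. Hence the corner conditions of Lemma~\ref{lem:C2} hold at $t=0$ and at $t=T$. Solve the system on $[0,T]$ forward with the initial state and controls of $\br_F$, and backward with the final state and controls of $\br_B$. Combine the two solutions by means of $\chi$ into a function $\check\br$. It solves the reduced system on $J_b$, and by uniqueness it equals $\hat\br$ on $J_a$. Its displacements $\check\y_\cD$ at the junction are of class $C^3$.

Set $\y_\cD=\check\y_\cD$. Define $\y_\cB$ by \eqref{elim}, $\f_\cD$ by \eqref{red}, and $\f_\cB$ by the rows $\cB$ of the node condition. All node conditions now hold, and the new traces have norm at most $C\delta$ in $C^3\times C^1$. The traces on $\cB$ agree with those of $\hat\br$ on $J_a$. The traces on $\cD$ agree with those of $\check\br$ on $J_b$. Since $T_k<a$ on $\cB$ and $T_k<b$ on $\cD$, Lemma~\ref{lem:string}(b) produces all controlled strings with the prescribed states. This proves (a).

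\step{Step 2 (linearization).}
Under the assumptions of (b), suppose that null controllability at linear cost holds in time $T$. Let $X\in\bH_\s$ vanish near the ends, and let $\br_\varepsilon$ steer $\varepsilon X$ to zero. The functions $\br_\varepsilon/\varepsilon$ are bounded in class $\s$. By the node conditions, their displacements at the junction are bounded in $C^3$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ to a solution $\br$ of the linearized system that steers $X$ to zero. It satisfies
\[
\br^1\in W^{5,\infty},\qquad\br^k\in W^{2,\infty},\qquad\y_k\in W^{3,\infty}(0,T)\quad\text{for all }k.
\]
Place the junction at $x=0$ on every string. Since $g=0$, the strings are straight at equilibrium and the coefficients are constant. By assumption, $\mu_k$ is the transverse speed. If $\bnu$ is a unit vector orthogonal to string $k$, then
\[
\bnu\cdot\br^k=\Phi_k(t+x/\mu_k)+\Psi_k(t-x/\mu_k),\qquad
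\bnu\cdot\f_k=\rho_k\mu_k(\Phi_k'-\Psi_k').
\]
The zero final state gives $\Phi_k'=0$ on $[T,T+T_k]$ and $\Psi_k'=0$ on $[T-T_k,T]$. If the initial state of this string is $(0,\zeta\bnu)$, then
\begin{equation}\label{init}
\Phi_k'(t)=\Psi_k'(-t)=\tfrac12\zeta(\mu_kt),\qquad0\le t\le T_k.
\end{equation}

\step{Step 3 (a controlled string).}
Suppose that $T<2T_k$ for some $k\ge2$. Give string $k$ the initial state $(0,\zeta\bnu)$, and the other strings the zero state. On the nonempty interval $(\max\{0,T-T_k\},\min\{T,T_k\})$ we have
\[
\tfrac12\zeta(\mu_kt)=\bnu\cdot\y_k'(t)\in W^{2,\infty}.
\]
But $\zeta$ is an arbitrary $C^1$ function with compact support in $(0,L_k)$. This contradiction shows that $T\ge2\max_{k\ge2}T_k$.

\step{Step 4 (the clamped string).}
Let $\tau=\min_{k\sim1}T_k$, and suppose that $2\tau\le T<2(T_1+\tau)$. Let $\bnu$ be normal to the plane in (b). Give string $1$ the initial state $(0,\zeta\bnu)$, and the other strings the zero state.

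For $k\sim1$ we have $\Phi_k'=0$ on $[0,\tau]$ and $\Psi_k'=0$ on $[T-\tau,T]$. On each of these two intervals, therefore, $\bnu\cdot\f_k=\pm\rho_k\mu_k\bnu\cdot\y_k'\in W^{2,\infty}$. The equation of mass $k$ gives $\bnu\cdot\y_k\in W^{4,\infty}$ there. Since $\f_1\in W^{4,\infty}$, the equation of mass $1$ gives $\bnu\cdot\y_1\in W^{6,\infty}$ on both intervals.

The clamping condition reads $\Phi_1(t)=-\Psi_1(t-2T_1)$ for $T_1\le t\le T+T_1$. Use this formula to extend $\Phi_1$ up to $T+2T_1$. Then $\Phi_1'=0$ on $[T,T+2T_1]$, and
\[
\bnu\cdot\y_1(t)=\Phi_1(t)-\Phi_1(t+2T_1),\qquad 0\le t\le T.
\]
Because $T-2\tau<2T_1$, there is an open interval $I\subset(0,2T_1)\setminus\{T_1\}$ whose translates by $2T_1\mathbb Z$ avoid $[\tau,T-\tau]\cup\{T\}$. On $I$,
\[
\Phi_1'(t)=\sum_{l\ge0,\ t+2lT_1<T}\bnu\cdot\y_1'(t+2lT_1)\in W^{5,\infty}.
\]
By \eqref{init}, $\zeta$ is then of class $W^{5,\infty}$ on a fixed subinterval of $(0,L_1)$. But $\zeta$ is an arbitrary compactly supported $C^4$ function. This contradiction proves (b).
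\end{proof}

\subsection{Proof of the global-local exact controllability result}
The first step is the chaining argument of \cite{LS,LRW}. The second step proves the connectedness that is assumed in \cite{LRW}.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
At an equilibrium the tensions have the form
\begin{equation}\label{tension}
\G^i(\R^{e,i}_x(x))=\bsig_i+\rho_igx\e,\qquad\bsig_i\in\re^3.
\end{equation}
The map $\G^i$ is a diffeomorphism from the stretched part of its domain onto $\{0<|\bsig|<\sup V_i'\}$. Hence equilibria that converge in $\cS$ converge in every $C^k$.

\step{Step 1 (chaining).}
An equilibrium is a solution, so its state is compatible. By Theorem~\ref{thm:local}, each point of $\cS$ has a neighborhood whose members can be steered to one another. Solutions of class $\s$ with a common state can be concatenated within this class, because the state determines all derivatives up to order $s_i$. Mutual reachability is therefore an equivalence relation on $\cS$ with open classes. So $\R^e_0$ can be steered to $\R^e_1$. Applying Theorem~\ref{thm:local} once before and once after this motion proves the first claim.

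\step{Step 2 (connectedness).}
Let $\cG$ be a tree with one clamped end and connected spring graphs. The kernel of each $\bL^j$ consists of the constants. So the stationary node condition at $j$ is solvable if and only if
\[
\sum_{v\in\cE^j}\epsilon_v\big(\bsig_{i(v)}+\rho_{i(v)}gx_v\e\big)=0,
\]
and it then fixes the masses at $j$ up to a common translation. These equations define an affine subspace $\Sigma\subset\re^{3n}$. Start at the clamped end and move through the tree, using \eqref{tension}. This shows that $\cS$ is continuously and bijectively parametrized by the points of $\Sigma$ with
\[
0<|\bsig_i+\rho_igx\e|<\sup V_i'\qquad\text{for all }i\text{ and }x\in[0,L_i].
\]
The upper bounds define a convex, relatively open subset $\Omega$ of $\Sigma$.

Every string lies on a path between two simple nodes. Adding a constant vector, with the appropriate signs, to the tensions along this path preserves $\Sigma$. Hence $\bsig\mapsto\bsig_i$ maps $\Sigma$ onto $\re^3$, and $\{\bsig_i\in\re\e\}$ has codimension two in $\Sigma$. Removing these $n$ affine subspaces from $\Omega$ leaves a connected dense subset, on which the lower bounds hold. The parameter set lies between this subset and $\Omega$, so it is connected. An admissible orientation exists by Remark~\ref{rem:one}.
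\end{proof}

\subsection{The number of controls and the effect of missing springs}

\begin{corollary}\label{cor:number}
Let $\cG$ be a tree with $N$ simple nodes and $N_{\mathrm{odd}}$ multiple nodes of odd degree. Null controllability at linear cost near a stretched equilibrium requires at least $(N+N_{\mathrm{odd}})/2$ controlled ends. For a suitable choice of exactly that many controlled ends, and of connected graphs of identical springs, Theorem~\ref{thm:local} applies near every stretched equilibrium. For a star of $n$ strings this number is $\lceil n/2\rceil$.
\end{corollary}

\begin{proof}
For any orientation, the number of controlled ends minus the number of clamped ends equals $\sum_j(\#\cE^j_\tin-\#\cE^j_\tout)$. Under \eqref{rank} every term is nonnegative, and it is positive at nodes of odd degree. With Theorem~\ref{thm:nec} this gives the lower bound.

Conversely, move outwards from one multiple node, and direct the strings so that each multiple node of degree $d$ has $\lceil d/2\rceil$ heads. This is possible because only one string is already directed when a new node is reached. Control the tails and clamp the heads at the simple nodes. At each junction, join the masses by a path of springs that starts at a head and alternates between heads and tails. The block in \eqref{rank} then contains a triangular square block of size $\lfloor d/2\rfloor$ with nonzero diagonal.
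\end{proof}

\begin{example}[A missing spring can restore controllability]
Consider a star of four strings whose masses form the ring $1$--$2$--$3$--$4$--$1$ of unit springs. Let $\cC=\{1,3\}$ and $\cA=\{2,4\}$. With and without the spring between $4$ and $1$ we have, respectively,
\[
\bL_{\cA\cC}=-\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\bL_{\cA\cC}=-\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
In both cases $\rank\bL=3$. Near their stretched equilibria, the intact network is never null controllable at linear cost, while the damaged one is locally exactly controllable. Likewise, a complete graph of identical springs has $\rank\bL_{\cA\cC}=1$, so it needs $n-1$ controls.
\end{example}

\begin{example}[A network with a cycle]
Join two junctions $j,j'$ by two strings, numbered $3$ and $4$. Attach controlled strings $1,2$ to $j$ and a clamped string $5$ to $j'$. Let the springs form the path $1$--$3$--$2$--$4$ at $j$ and the path $3$--$5$--$4$ at $j'$. Direct strings $3$ and $4$ from $j$ to $j'$. This orientation is graded and admissible, with $\s=(2,2,5,5,8)$. Theorem~\ref{thm:local} gives local exact controllability by two boundary controls near any stretched equilibrium, although $\cG$ contains a cycle.
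\end{example}

\section{Conclusion and Future Directions}

On a tree of strings, springs and masses, local controllability at linear cost is decided by off-diagonal blocks of the junction Laplacians. It does not depend on the lengths, the masses, the potentials or the stretched equilibrium. Three questions are left open.

\subsection{Networks with cycles}
Here we have only a sufficient condition. The standing wave in the proof of Theorem~\ref{thm:nec} would have to close up around each cycle, and this requirement involves the masses.

\subsection{Optimal times}
We proved optimality of the control time only under the assumptions of Theorem~\ref{thm:star}(b). For several clamped strings, and for general trees, our times are upper bounds.

\subsection{Weaker notions of controllability}
When \eqref{rank} fails, Theorem~\ref{thm:nec} does not exclude controllability with a loss of derivatives for special lengths. Nor does it exclude nonlinear mechanisms whose cost is not linear in the data.

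\end{document}
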